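# Exact zones of normal convergence of the randomly scaled LSE for supercritical Gaussian AR(2) processes started from zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Gaussian autoregressive process of order 2, started from zero, whose characteristic roots are real and satisfy $|\lambda_1|>\max\{1,|\lambda_2|\}$. Barczy, Nedényi and Pap found a random scaling under which both coordinates of the error of the least squares estimator are asymptotically normal. We determine how far into the tails this approximation keeps a vanishing relative error. For $\lambda_1>1$, the right tail of each coordinate is normal exactly up to $o(\lambda_1^n/n)$. For the left tail, the zone is $o(\lambda_1^n/n)$, $o((\lambda_1\lambda_2)^{n/2})$ or $o(n)$, or it ends at $(a_*+o(1))\sqrt n$ for an explicit $a_*$, depending on the coordinate and on the parameters. The case $\lambda_1<-1$ follows by symmetry.

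## 1 Introduction

The limit theory of the least squares estimator (LSE) for explosive autoregressive (AR) processes begins with White [14] and Anderson [1]. Anderson showed that, for Gaussian AR(1) processes, a random scaling makes the error asymptotically normal. Barczy, Nedényi and Pap [2] obtained an AR(2) version with mixing convergence. A natural strengthening of such a theorem asks that the ratio of the true tail to the normal tail tend to 1 on a growing interval, called a zone of normal convergence. In this paper we find the largest zones for the statistic of [2].

Let $(Z_k)_{k\ge1}$ be independent $\mathcal N(0,\sigma^2)$ random variables, where $\sigma>0$, and let
$$X_k=\vartheta_1X_{k-1}+\vartheta_2X_{k-2}+Z_k,\quad k\ge1,\qquad X_0=X_{-1}=0.\tag{1.1}$$
Suppose that the roots of $z^2-\vartheta_1z-\vartheta_2$ are real and satisfy $|\lambda_1|>\max\{1,|\lambda_2|\}$. For $n\ge3$, let $\widehat{\boldsymbol\vartheta}_n$ be the LSE of $\boldsymbol\vartheta=(\vartheta_1,\vartheta_2)^\top$. Let $\boldsymbol G_n:=(\sum_{k=1}^nX_{k-i}X_{k-j})_{i,j=1,2}$, and let $\boldsymbol D_n$ be its diagonal part. By the normal equations, the coordinates of $\sigma^{-1}\boldsymbol D_n^{-1/2}\boldsymbol G_n(\widehat{\boldsymbol\vartheta}_n-\boldsymbol\vartheta)$ are
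$$T_n^{(j)}:=\frac{\sum_{k=1}^nX_{k-j}Z_k}{\sigma\big(\sum_{k=1}^nX_{k-j}^2\big)^{1/2}},\qquad j=1,2.$$
Theorem 3.1 of [2], which also allows square integrable initial values independent of the innovations, states that
$$\big(T_n^{(1)},T_n^{(2)}\big)\to\big(N,\operatorname{sign}(\lambda_1)N\big)\qquad\text{as }n\to\infty\tag{1.2}$$
in the mixing sense, and hence in distribution. Here $N$ is standard normal.

Bercu [4] proved large deviation principles for the unscaled LSE of Gaussian AR(1) processes, including explosive ones. Bercu, Coutin and Savy [5] gave sharp versions for Ornstein–Uhlenbeck processes. Jiang, Wan and Yang [11] proved Cramér-type moderate deviation theorems for the LSE of explosive and mildly explosive Gaussian AR(1) processes. We know of no earlier determination of the exact zone, even for AR(1) processes.

The limit in (1.2) does not involve $\lambda_2$, and it identifies the two coordinates up to sign. Both features disappear in the tails. Let $\lambda_1>1$. We show that the right tail of $T_n^{(j)}$ is normal on the exponentially wide zone $o(\lambda_1^n/n)$, and on no larger one. The left tail has four regimes. They are decided by the position, relative to the stability triangle, of the line through $\boldsymbol\vartheta$ parallel to the $j$-th axis. For instance, if $\boldsymbol\vartheta=(1,3)^\top$, then the left zone of $T_n^{(1)}$ is $o(\lambda_1^n/n)$, while that of $T_n^{(2)}$ has length of order $\sqrt n$.

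Section 2 gives an exact formula for the density of $T_n^{(j)}$ and describes the four regimes. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 contains the proofs. An appendix collects standard estimates.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Euclidean and operator norms are denoted by $\|\cdot\|$, the Hilbert–Schmidt norm by $\|\cdot\|_{\rm HS}$, and the natural basis of $\mathbb R^2$ by $\boldsymbol e_1,\boldsymbol e_2$. Positive constants $c,C$ may change from line to line. They may depend on $\boldsymbol\vartheta$ and on auxiliary parameters already fixed, but never on $n$, $t$ or $x$. Estimates are meant for all sufficiently large $n$.

## 2 Preliminaries on the scaled LSE

The law of $T_n^{(j)}$ does not depend on $\sigma$, so we take $\sigma=1$. Multiplying $X_k$ and $Z_k$ by $(-1)^k$ changes the signs of $\vartheta_1,\lambda_1,\lambda_2$ and multiplies $T_n^{(j)}$ by $(-1)^j$. Hence we may assume that
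$$\lambda_1>\max\{1,|\lambda_2|\},\tag{2.1}$$
so that $\vartheta_1>0$. We fix $j\in\{1,2\}$ and write $T_n:=T_n^{(j)}$.

For $t\in\mathbb R$, put $(u_1,u_2)^\top:=\boldsymbol\vartheta+t\boldsymbol e_j$. Let $z_1,z_2$ be the roots of $z^2-u_1z-u_2$, ordered so that $\varrho(t):=|z_1|\ge|z_2|$. Then
$$\varrho(t)=\begin{cases}\frac12\big(|u_1|+\sqrt{u_1^2+4u_2}\big)&\text{if }u_1^2+4u_2\ge0,\\ \sqrt{-u_2}&\text{otherwise.}\end{cases}\tag{2.2}$$
Set
$$\Lambda_n:=\frac{\lambda_1^{n+1}}{(\lambda_1^2-1)\,n}.$$
Formula (2.2) leads to four cases, and we attach a scale $w_n$ to each.

| Case | Parameters | Behaviour of $\varrho$ | $w_n$ |
|---|---|---|---|
| A | $j=1$, $-1<\vartheta_2<1$; or $j=2$, $\vartheta_1<2$ | $\min\varrho<1$ | $\sqrt n$ |
| B | $j=1$, $\vartheta_2=-1$ | $\min\varrho=1$, attained on an interval | $n$ |
| C | $j=1$, $\vartheta_2<-1$ | $\min\varrho>1$, attained on an interval | $(\lambda_1\lambda_2)^{n/2}$ |
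| D | $j=1$, $\vartheta_2\ge1$; or $j=2$, $\vartheta_1\ge2$ | $\min\varrho\ge1$, attained at one point | $\Lambda_n$ |

Let $\mathcal I:=\{t:\varrho(t)<1\}$, which is nonempty only in Case A. Let $\mathcal P:=\{t:u_1^2+4u_2<0\}$ in Cases B and C, and $\mathcal P:=\emptyset$ otherwise. When nonempty, these sets are bounded open intervals of negative numbers. On $\mathcal P$ we have $\varrho=\sqrt{\lambda_1\lambda_2}<\lambda_1$.

Let $\boldsymbol S$ be the $n\times n$ matrix with ones just below the diagonal and zeros elsewhere, and put
$$\boldsymbol B_t:=\boldsymbol I-u_1\boldsymbol S-u_2\boldsymbol S^2,\qquad \boldsymbol A_t:=\boldsymbol S^j\boldsymbol B_t^{-1}.$$
The $(k,l)$ entry of $\boldsymbol A_t$ is $\psi_t(k-l-j)$, where $\psi_t(m):=\sum_{i=0}^mz_1^iz_2^{m-i}$ for $m\ge0$ and $\psi_t(m):=0$ for $m<0$. Let $\boldsymbol Z:=(Z_1,\dots,Z_n)^\top$ and $\boldsymbol U:=\boldsymbol Z/\|\boldsymbol Z\|$, and define
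$$v_t:=\|\boldsymbol A_t\boldsymbol U\|,\qquad\tau_t:=\frac{\langle\boldsymbol A_t\boldsymbol U,\boldsymbol U\rangle}{v_t}\in[-1,1],\qquad\xi_t:=tv_t+\tau_t.$$
Let $k_n$ be the continuous density of $1/\|\boldsymbol Z\|$ on $\mathbb R$. For $x\ne0$ and a Borel set $E\subset\mathbb R$, put
$$\Psi_x(t,v,\tau):=\frac v{|x|}\,k_n\Big(\frac{tv+\tau}x\Big),\qquad q_n(x;E):=\int_E\mathbb E\,\Psi_x(t,v_t,\tau_t)\,\mathrm dt,\qquad q_n(x):=q_n(x;\mathbb R).$$

**2.1 Lemma.** *The function $q_n\varphi$ is a density of $T_n$. Moreover, $q_n(sx)\le s^nq_n(x)$ for $s\ge1$ and $x\ne0$.*

In Case A, for $t\in\mathcal I$, we need the stationary variance
$$\gamma(t):=\sum_{m\ge0}\psi_t(m)^2=\frac{1-u_2}{(1+u_2)\big((1-u_2)^2-u_1^2\big)},$$
together with $h(t):=|t|\sqrt{\gamma(t)}$ and $a_*:=\inf_{\mathcal I}h$.

**2.2 Lemma.** *In Case A we have $a_*>0$. For $a>a_*$, the equation $h(t)=a$ has exactly two solutions $t_1,t_2\in\mathcal I$, and $h'(t_i)\ne0$. The function*
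$$G(a):=\sum_{i=1}^2\frac{\sqrt{\gamma(t_i)}}{|h'(t_i)|}$$
*tends to $\infty$ as $a\downarrow a_*$. If $j=1$, then*
$$a_*^2=\frac{\vartheta_1^2-(1-\vartheta_2)^2}{1-\vartheta_2^2},\qquad G(a)=\frac{2\vartheta_1a}{\big(1-\vartheta_2+(1+\vartheta_2)a^2\big)\sqrt{a^2-a_*^2}}.$$

The last lemma of this section controls the size of $v_t$.

**2.3 Lemma.** *Let $L>0$.*

*(i) For all $t$, we have $\|\boldsymbol A_t\|\le n^2\max\{1,\varrho(t)\}^n$. If $\varrho(t)\ge1$, then $v_t\ge\frac12\varrho(t)^{n-4}|\langle\boldsymbol b,\boldsymbol U\rangle|$ for some nonrandom unit vector $\boldsymbol b$ depending on $n$ and $t$.*

*(ii) For every $K>0$ there is $\eta>0$ such that $\mathbb P(v_t\le K)\le Ce^{-cn}$ whenever $|t|\le L$ and $\varrho(t)\ge1-\eta$.*

*(iii) In Cases B and C, for $t\in\mathcal P$, the variable $\|\boldsymbol A_t\boldsymbol Z\|^2$ has a density bounded by $C/w_n^2$.*

## 3 Zones of normal convergence of LSE using random scaling

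Define the tail ratio
$$Q_n(x):=\frac{\mathbb P(T_n\ge x)}{1-\Phi(x)}\quad(x\ge0),\qquad Q_n(x):=\frac{\mathbb P(T_n\le x)}{\Phi(x)}\quad(x<0),$$
and the maximal relative errors $\Delta_n^\pm(y):=\sup_{0\le x\le y}|Q_n(\pm x)-1|$.

**3.1 Theorem.** *Let $(X_k)$ be the Gaussian AR(2) process (1.1), started from zero, with real roots satisfying (2.1). Let $j\in\{1,2\}$, and let $(y_n)$ be a sequence of positive numbers.*

*(i) In all four cases, $\Delta_n^+(y_n)\to0$ if and only if $y_n=o(\lambda_1^n/n)$.*

*(ii) In Cases B, C and D, $\Delta_n^-(y_n)\to0$ if and only if $y_n=o(w_n)$.*

*(iii) In Case A, $\Delta_n^-(y_n)\to0$ if $\limsup y_n/\sqrt n<a_*$, whereas $\limsup\Delta_n^-(y_n)=\infty$ if $\limsup y_n/\sqrt n>a_*$.*

We make no claim in Case A when $\limsup y_n/\sqrt n=a_*$.

The next theorem describes how the approximation breaks down. For $b\ne0$, put
$$F(b):=2|b|\int_{\{z:\,bz>0\}}\varphi\Big(\frac{be^{-z}}z\Big)\frac{e^{-z}}{z^2}\,\mathrm dz.$$

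**3.2 Theorem.** *Under the conditions of Theorem 3.1, the following hold.*

*(i) In all four cases, if $x_n/\Lambda_n\to b\in\mathbb R\setminus\{0\}$, then $Q_n(x_n)\to F(b)$.*

*(ii) In Case A, if $x_n/\sqrt n\to-a$ with $a_*<a<\infty$, then $Q_n(x_n)\to1+G(a)$.*

*(iii) In Cases B and C, for every $b>0$,*
$$\liminf_{n\to\infty}\frac1{bw_n}\int_0^{bw_n}Q_n(-x)\,\mathrm dx>1.$$

Taking $\vartheta_2=0$ and $j=1$ gives Anderson's statistic.

**3.3 Corollary.** *Let $X_k=\lambda X_{k-1}+Z_k$ with $X_0=0$, $\lambda>1$ and independent $\mathcal N(0,\sigma^2)$ innovations. Let $\widehat\lambda_n$ be the LSE of $\lambda$, and let $T_n=\sigma^{-1}(\sum_{k=1}^nX_{k-1}^2)^{1/2}(\widehat\lambda_n-\lambda)$. The right zone of $T_n$ is exactly $o(\lambda^n/n)$, and*
$$\lim_{n\to\infty}\frac{\mathbb P(T_n\le-a\sqrt n)}{\Phi(-a\sqrt n)}=\begin{cases}1,&0\le a<\sqrt{\lambda^2-1},\\[1mm]1+\dfrac{2\lambda a}{(1+a^2)\sqrt{a^2+1-\lambda^2}},&a>\sqrt{\lambda^2-1}.\end{cases}$$

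**3.4 Remark.** The simulations in [2] use zero initial values and the parameters $(1,3)$, $(1,1)$, $(-1,2)$ and $(-3,-2)$. After the reduction to (2.1), the first three fall under Case D for $j=1$ and under Case A for $j=2$. The fourth falls under Case C for $j=1$ and under Case D for $j=2$. So the two coordinates have different zones in each of these examples.

## 4 Discussion on related results

Zero initial values are admissible in [2]. Therefore the negative parts of Theorem 3.1 limit every relative-error refinement of (1.2) under the hypotheses of that paper. The positive parts are proved here only for zero initial values, and they concern the marginal laws of the two coordinates. We use (1.2) only for $|x|\le1$.

The closest earlier work is that of Jiang, Wan and Yang [11]. It treats AR(1) processes by deviation inequalities for multiple Wiener–Itô integrals, and it includes mildly explosive roots, which we do not consider. For a fixed root $\lambda>1$ and $X_0=0$, our results give the largest possible two-sided zone for Anderson's statistic up to a factor $1+o(1)$, namely $\sqrt{(\lambda^2-1)n}$. Cases B, C and D do not occur for that statistic.

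The large deviation principles in [4] and [5] have speed equal to the length of the observation period. By contrast, the probabilities in Theorem 3.2 (i) are doubly exponentially small, so no event of merely exponentially small probability can be discarded under the original measure. The self-normalized martingale theorems of Fan, Grama, Liu and Shao [9] and of Fan and Shao [10] require the conditional variance to concentrate around a deterministic sequence. This fails here. Blumensaat [6] has recently extended Anderson's limit theorems in another direction, to dependent innovations.

The first step in the proof of Lemma 2.1 is not new. Integrating a likelihood ratio over its parameter is the method of mixtures of Robbins and Siegmund [12]; see de la Peña, Klass and Lai [7] for its use with self-normalized processes. Evaluating a density under the parameter that makes the observation typical also underlies the formulas of Durbin [8] and Barndorff-Nielsen [3].

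Our contribution is the analysis of the resulting integral along the whole line $\boldsymbol\vartheta+t\boldsymbol e_j$, through its stable, critical and explosive parts. A neighbourhood of $t=0$ produces the normal density until $|x|$ reaches the order $\Lambda_n$. The intervals $\mathcal I$ and $\mathcal P$ can add mass of the same order much earlier.

## 5 Proofs

**Proof of Lemma 2.1.** Let $P_t$ be the law of $\boldsymbol B_t^{-1}\boldsymbol Z$, so that $P_0$ is the law of $(X_1,\dots,X_n)^\top$. For $\boldsymbol x\in\mathbb R^n$, put $V:=\|\boldsymbol S^j\boldsymbol x\|$ and $T:=\langle\boldsymbol S^j\boldsymbol x,\boldsymbol B_0\boldsymbol x\rangle/V$. Both are nonzero almost everywhere. Since $\det\boldsymbol B_t=1$ and $\boldsymbol B_t=\boldsymbol B_0-t\boldsymbol S^j$,
$$\frac{\mathrm dP_t}{\mathrm dP_0}=e^{tVT-t^2V^2/2},\qquad\text{and}\qquad\int_{\mathbb R}Ve^{tVT-t^2V^2/2}\,\mathrm dt=\frac1{\varphi(T)}.$$
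At $\boldsymbol x=\boldsymbol B_t^{-1}\boldsymbol Z$ we have $V=\|\boldsymbol Z\|v_t$ and $T=\|\boldsymbol Z\|\xi_t$. Tonelli's theorem gives, for Borel $f\ge0$,
$$\mathbb E\frac{f(T_n)}{\varphi(T_n)}=\int_{\mathbb R}\mathbb E\big[\|\boldsymbol Z\|v_t\,f(\|\boldsymbol Z\|\xi_t)\big]\,\mathrm dt.$$
The variable $1/\|\boldsymbol Z\|$ is independent of $\boldsymbol U$. Integrating over its value $y$ and substituting $x=\xi_t/y$, we obtain
$$\mathbb E\big[\|\boldsymbol Z\|v_t\,f(\|\boldsymbol Z\|\xi_t)\big]=\int_{\mathbb R}f(x)\,\mathbb E\,\Psi_x(t,v_t,\tau_t)\,\mathrm dx.\tag{5.1}$$
This proves the first assertion. The second holds because $y^{n+1}k_n(y)$ increases on $(0,\infty)$. $\Box$

**Proof of Lemma 2.2.** The function $h$ is positive and tends to $\infty$ at both ends of $\mathcal I$. Hence $a_*>0$. For $a>a_*$, the function $h^2-a^2$ has at least two distinct zeros in $\mathcal I$, and an even number of zeros counted with multiplicity. Its numerator is a polynomial of degree at most 3. So there are exactly two zeros, both simple. As $a\downarrow a_*$, they accumulate only at minimum points of $h$, where $h'=0$. Since $\gamma\ge1$, we get $G(a)\to\infty$.

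For $j=1$, put $\ell:=\vartheta_1/(1-\vartheta_2)>1$, $y:=u_1/(1-\vartheta_2)\in(-1,1)$ and $\kappa:=(1+\vartheta_2)/(1-\vartheta_2)$. Then
$$\kappa h^2=\frac{(\ell-y)^2}{1-y^2}=\ell^2-1+\frac{(1-\ell y)^2}{1-y^2},\qquad\frac{\sqrt\gamma}{|h'|}=\frac{1-y^2}{|1-\ell y|}.$$
Thus $\kappa a_*^2=\ell^2-1$. Where $h=a$, the last quotient equals $(\ell-y)/(\kappa a\sqrt{a^2-a_*^2})$. The two corresponding values of $y$ have sum $2\ell/(1+\kappa a^2)$, which gives the formula for $G$. $\Box$

**Proof of Lemma 2.3.** (i) The upper bound follows from $\|\boldsymbol A_t\|\le\sum_{m<n}|\psi_t(m)|$. For $\varrho(t)\ge1$, the identity $\psi_t(m)-z_2\psi_t(m-1)=z_1^m$ with $m=n-1-j$ gives $\|\boldsymbol A_t\|\ge\frac12\varrho(t)^{n-4}$. Take for $\boldsymbol b$ a leading right singular vector.

(ii) We first show that, for some $c_0>0$ depending only on $\boldsymbol\vartheta$ and $L$, and for every integer $m\ge4$,
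$$\begin{gathered}\text{if }|t|\le L\text{ and }|\varrho(t)-1|\le1/m,\text{ then at least }\lfloor n/(m+2)\rfloor\\ \text{singular values of }\boldsymbol A_t\text{ are at least }c_0m.\end{gathered}\tag{5.2}$$
Choose $\lfloor n/(m+2)\rfloor$ disjoint blocks $\{p+1,\dots,p+m+2\}$ of indices. For each block, define $\boldsymbol y\in\mathbb C^n$ by $y_{p+i}:=z_1^i\min\{i,m-i\}$ for $1\le i\le m$, with all other coordinates zero.

For these $i$ we have $1/4\le|z_1|^i\le e$, and $\boldsymbol B_t=(\boldsymbol I-z_2\boldsymbol S)(\boldsymbol I-z_1\boldsymbol S)$. Hence, with constants independent of $m$,
$$\|\boldsymbol B_t\boldsymbol y\|\le C\sqrt m,\qquad\|\boldsymbol S^j\boldsymbol y\|\ge cm^{3/2}.$$
Both $\boldsymbol B_t\boldsymbol y$ and its image $\boldsymbol A_t\boldsymbol B_t\boldsymbol y=\boldsymbol S^j\boldsymbol y$ are supported in the block. The min-max principle now gives (5.2).

Fix $m$ with $c_0^2m/4>K^2$, and put $\eta:=1/m$. If $|\varrho(t)-1|\le\eta$, then $v_t^2\ge c_0^2m^2\|\boldsymbol\Pi\boldsymbol U\|^2$ for an orthogonal projection $\boldsymbol\Pi$ of rank at least $n/(2m)$. By (A.4), $\|\boldsymbol\Pi\boldsymbol U\|^2\ge1/(4m)$ outside an event of probability at most $Ce^{-cn}$. If $\varrho(t)>1+\eta$, use (i) and (A.3).

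(iii) Let $\varsigma_1\ge\varsigma_2$ be the two largest singular values of $\boldsymbol A_t$. For independent standard normal $N_1,N_2$, the density of $\varsigma_1^2N_1^2+\varsigma_2^2N_2^2$ is at most $1/(2\varsigma_1\varsigma_2)$, by the formula for the area of an ellipse. Adding an independent variable preserves this bound. It remains to show that $\varsigma_1\varsigma_2\ge cw_n^2$.

In Case B, apply (5.2) with $m=\lfloor n/3\rfloor$. In Case C, $\varsigma_1\varsigma_2$ dominates every $2\times2$ minor of $\boldsymbol A_t$. The lower left minor equals $\psi_t(n-3)^2-\psi_t(n-4)\psi_t(n-2)=(\lambda_1\lambda_2)^{n-3}$. $\Box$

**Proof of Theorems 3.1 and 3.2.** The proof has nine steps.

Choose $\delta>0$ so that, for $|t|\le\delta$, the roots are real and $z_1>\max\{1,|z_2|\}$. Choose $L>\delta$ so that $\varrho(t)\ge2\lambda_1$ for $|t|\ge L$. Put $\mathcal M:=\{t:\delta<|t|<L\}$, and note that $\mathcal I\cup\mathcal P\subset\mathcal M$. In Steps 1–7 we assume that $x=x_n$ satisfies
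$$1\le|x|\le\lambda_1^n,$$
and we write $a_n:=x/\sqrt n$ and $b_n:=x/\Lambda_n$.

*Step 1 (bounds on the integrand, and large $|t|$).* Let $v>0$, $|\tau|\le1$ and $y:=(tv+\tau)/x$. Then
$$|t|v/|x|\le|y|+1/|x|\le1+|y|.\tag{5.3}$$
We have $v\,\partial_v\Psi_x=\frac v{|x|}\big(k_n(y)+\frac{tv}xk_n'(y)\big)$ and $\partial_\tau\Psi_x=\frac v{x|x|}k_n'(y)$. So (5.3) and (A.1) give
$$\Psi_x+|v\,\partial_v\Psi_x|+|\partial_\tau\Psi_x|\le Cn^3\min\{v,1/|t|\}.\tag{5.4}$$
They also give
$$\Psi_x\le\frac{Cn^3}{|t|(1+|y|)}\le Cn^3|t|^{-3/2}\Big(\frac{|x|}v\Big)^{1/2}.$$
For $|t|\ge L$, Lemma 2.3 (i) and (A.3) yield $\mathbb Ev_t^{-1/2}\le C\sqrt n\,(2\lambda_1)^{-n/2}$. Hence
$$q_n(x;\{|t|\ge L\})\le Ce^{-cn}.\tag{5.5}$$
Finally, put $\zeta_t:=\xi_t/a_n$. For fixed $\varepsilon\in(0,1/4]$ and $t\in\mathcal M$, (5.3) and (A.2) give
$$\Psi_x(t,v_t,\tau_t)\le C\Big(\sqrt n+\frac n{|x|}\Big)e^{-cn(\zeta_t-1)^2}\mathbf 1_{\{|\zeta_t-1|\le\varepsilon\}}+Ce^{-cn}.\tag{5.6}$$

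*Step 2 (a rank one approximation for $|t|\le\delta$).* Here $\psi_t(m)=(z_1^{m+1}-z_2^{m+1})/(z_1-z_2)$ for $m\ge0$. Thus every entry $(\boldsymbol A_t)_{kl}$ differs from
$$\frac{z_1^{n-j}}{z_1-z_2}\,z_1^{k-n}\,z_1^{1-l}$$
by at most $C\max\{1,|z_2|\}^n$. The vectors $(z_1^{k-n})_k$ and $(z_1^{1-l})_l$ have squared norms $z_1^2/(z_1^2-1)+O(e^{-cn})$ and inner product $nz_1^{1-n}$. Hence there are orthonormal vectors $\boldsymbol a_t,\boldsymbol b_t$ such that
$$\|\boldsymbol A_t-s_t\boldsymbol a_t\boldsymbol b_t^\top\|\le\epsilon_n^2s_t,\qquad\text{where}\quad s_t:=\frac{z_1^{n+2-j}}{(z_1-z_2)(z_1^2-1)},\quad\epsilon_n:=Ce^{-cn}.$$

Put $\tilde v_t:=s_t|\langle\boldsymbol b_t,\boldsymbol U\rangle|$ and $\tilde\tau_t:=\operatorname{sign}(\langle\boldsymbol b_t,\boldsymbol U\rangle)\langle\boldsymbol a_t,\boldsymbol U\rangle$. On the event $\{|\langle\boldsymbol b_t,\boldsymbol U\rangle|\ge\epsilon_n\}$ we have $|v_t/\tilde v_t-1|\le\epsilon_n$ and $|\tau_t-\tilde\tau_t|\le2\epsilon_n$. Its complement has probability at most $2\sqrt n\,\epsilon_n$, by (A.3). Also, $v_t$ and $\tilde v_t$ never exceed $C^n$. Therefore (5.4) gives
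$$\mathbb E\big|\Psi_x(t,v_t,\tau_t)-\Psi_x(t,\tilde v_t,\tilde\tau_t)\big|\le Cn^4\epsilon_n\min\{C^n,1/|t|\}.$$
The integral of the right-hand side over $[-\delta,\delta]$ is exponentially small.

The pair $(\|\boldsymbol Z\|\tilde v_t,\|\boldsymbol Z\|\tilde\tau_t)$ is distributed as $(s_t|N|,N')$, with $N,N'$ independent and standard normal. The computation (5.1), applied to this pair, shows that
$$\mathbb E\,\Psi_x(t,\tilde v_t,\tilde\tau_t)=s_t\,p(ts_t,x),\qquad\text{where}\quad p(u,x):=\mathbb E\big[|N|\,\varphi(x-u|N|)\big].$$
This holds for almost every $x$, and hence for every $x\ne0$ by continuity. Consequently,
$$q_n(x;[-\delta,\delta])=\int_{-\delta}^\delta s_t\,p(ts_t,x)\,\mathrm dt+O(e^{-cn}).\tag{5.7}$$

*Step 3 (the contribution of $|t|\le\delta$).* We prove that
$$q_n(x;[-\delta,\delta])\le C,\qquad q_n(x_n;[-\delta,\delta])\to\begin{cases}1&\text{if }b_n\to0,\\F(b)&\text{if }b_n\to b\in\mathbb R\setminus\{0\}.\end{cases}\tag{5.8}$$
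By Tonelli's theorem, $\int_{\mathbb R}p(u,x)\,\mathrm du=1$. Completing the square gives
$$p(u,x)=\frac2{1+u^2}\,\varphi\Big(\frac x{\sqrt{1+u^2}}\Big)\,\mathbb E\Big(N+\frac{ux}{\sqrt{1+u^2}}\Big)^+\le\frac{C|x|}{x^2+u^2}.\tag{5.9}$$
For the inequality, bound the expectation by $2|x|$ and use $\varphi(y)\le C/(1+y^2)$.

Differentiating the characteristic equation gives $(\log z_1)'=z_1^{1-j}/(z_1-z_2)>0$. Let $\beta$ be its value at $t=0$, and use the variable $z:=\beta nt$. Then $s_0/(\beta n)=\Lambda_n$, and $s_t/s_0\to e^z$ uniformly for bounded $z$. The function $u(t):=ts_t$ satisfies
$$u'(t)=s_t\,(1+ts_t'/s_t).$$
Here $ts_t'/s_t$ has the sign of $z$, and its modulus lies between $c_1|z|$ and $C_1|z|$ for fixed $c_1,C_1>0$.

Let $K>1/c_1$. On each of the two intervals where $|z|\ge K$, the function $u$ is monotone. Substituting $u$ shows that these intervals contribute at most $2/(c_1K-1)$ to the integral in (5.7). On $|z|\le K$, by (5.9), the integrand with respect to $\mathrm dz$ satisfies
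$$\Lambda_n\frac{s_t}{s_0}\,p\Big(\Lambda_nz\frac{s_t}{s_0},\,x\Big)\le\frac{C_K|b_n|}{b_n^2+z^2}.\tag{5.10}$$
This proves the bound in (5.8).

Suppose that $b_n\to b\ne0$. By the formula in (5.9), for $z\ne0$ the left-hand side of (5.10) tends to $2|b|z^{-2}e^{-z}\varphi(be^{-z}/z)\mathbf 1_{\{bz>0\}}$. Apply dominated convergence, and then let $K\to\infty$.

Suppose that $b_n\to0$, and fix $0<\eta<1/C_1$. By (5.10), the range $\eta\le|z|\le K$ contributes $o(1)$. The contribution of $|z|\le\eta$ lies between $(1+C_1\eta)^{-1}$ and $(1-C_1\eta)^{-1}$ times the integral of $p(\cdot,x)$ over an interval containing $[-c\Lambda_n,c\Lambda_n]$. That integral tends to 1, by (5.9). Letting $\eta\to0$ and $K\to\infty$ completes the proof of (5.8).

*Step 4 (the contribution of $\mathcal M$ when $a_n$ is bounded).* Suppose that $a_n\to a\in\mathbb R$. We prove that
$$q_n(x_n;\mathcal M)\to\begin{cases}0&\text{in Cases B, C, D, and in Case A if }a>-a_*,\\G(-a)&\text{in Case A if }a<-a_*.\end{cases}\tag{5.11}$$
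If $t\in\mathcal M$ and $|\zeta_t-1|\le1/4$, then $v_t\le K:=(2|a|+2)/\delta$. Let $\eta$ be given by Lemma 2.3 (ii). By (5.6), the set $\mathcal M\cap\{\varrho\ge1-\eta\}$ contributes $O(e^{-cn})$. This settles Cases B, C and D.

In Case A, it remains to integrate over a compact interval $\mathcal K\subset\mathcal I$ containing $\{\varrho\le1-\eta\}$ and $\{h\le|a|+1\}$. On a complex neighbourhood of $\mathcal K$, the polynomials $t\mapsto\psi_t(m)$ are bounded by $Ce^{-cm}$. By Cauchy's estimates, $\boldsymbol A_t$, $\boldsymbol A_t^\top\boldsymbol A_t$ and their first two derivatives have norms at most $C$ on $\mathcal K$. Moreover, $\operatorname{tr}\boldsymbol A_t=0$, and $n^{-1}\operatorname{tr}(\boldsymbol A_t^\top\boldsymbol A_t)\to\gamma(t)$ in $C^1(\mathcal K)$.

Apply (A.4) to these two matrices and their first derivatives at the points of a fine finite net of $\mathcal K$. Since $\gamma\ge1$, we find that for every $\varepsilon>0$ the event
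$$\|v-\sqrt\gamma\|_{C^1(\mathcal K)}+\|\xi+h\|_{C^1(\mathcal K)}\le\varepsilon\tag{5.12}$$
has probability at least $1-Ce^{-cn}$. By (5.4), its complement is negligible.

If $a>-a_*$ and $\varepsilon$ is small, then (5.12) forces $|\zeta_t-1|>\varepsilon$ on all of $\mathcal K$. So (5.6) gives the limit 0.

If $a<-a_*$, take small disjoint intervals $E_1,E_2$ around the two solutions $t_1,t_2$ of $h(t)=-a$. For small enough $\varepsilon$, (5.12) has two consequences. First, $|\zeta_t-1|>\varepsilon$ on $\mathcal K\setminus(E_1\cup E_2)$, so this set is negligible. Second, $\zeta$ maps each $E_i$ monotonically onto an interval containing $[1-\varepsilon,1+\varepsilon]$. The substitution $y=\xi_t/x$ gives
$$\int_{E_i}\Psi_x(t,v_t,\tau_t)\,\mathrm dt=\int\frac{v_t}{|\xi_t'|}\,k_n(y)\,\mathrm dy,$$
where the range of integration carries $k_n$-mass $1-O(e^{-cn})$. On $E_i$, the factor $v_t/|\xi_t'|$ is arbitrarily close to $\sqrt{\gamma(t_i)}/|h'(t_i)|$, provided $E_i$ and then $\varepsilon$ are chosen small enough. This proves (5.11).

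*Step 5 (the contribution of $\mathcal M$ when $|a_n|\ge4$).* Take $\varepsilon=1/4$ in (5.6). If $|\zeta_t-1|\le1/4$, then $tv_t/a_n\in[1/2,3/2]$. Hence
$$\mathbb E\,\Psi_x(t,v_t,\tau_t)\le C\sqrt n\;\mathbb P\big(tv_t/a_n\in[1/2,3/2]\big)+Ce^{-cn},\qquad t\in\mathcal M.$$
By Lemma 2.3 (i), this probability vanishes if $tx<0$ or if $\max\{1,\varrho(t)\}^n<|a_n|n^{-3}$. By the same lemma and (A.3), it is at most $Cn^{-5/2}$ if $\varrho(t)^n>|a_n|n^3$.

By (2.2), the set $[-L,L]\setminus(\mathcal I\cup\mathcal P)$ is a union of two intervals, on each of which $\varrho\ge1$ is monotone and $|(\log\varrho)'|\ge c$. So its points with $n^{-3}\le\varrho(t)^n/|a_n|\le n^3$ have measure $O(n^{-1}\log n)$. Therefore
$$q_n\big(x;\mathcal M\setminus(\mathcal I\cup\mathcal P)\big)\le Cn^{-1/2}\log n.\tag{5.13}$$
Since $\max\{1,\varrho\}$ is bounded on $\mathcal I\cup\mathcal P$ by a constant smaller than $\lambda_1$, we also have
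$$q_n(x;\mathcal I\cup\mathcal P)\le Ce^{-cn}\qquad\text{if }x>0\text{ or }\liminf|b_n|>0.\tag{5.14}$$

*Step 6 (an upper bound on $\mathcal P$).* In Cases B and C, let $a_n\le-4$, let $t\in\mathcal P$, and let $i\ge1$ be an integer. If $|\zeta_t-1|\le i/\sqrt n$, then $|tv_t-a_n|\le i|a_n|/\sqrt n+1$. The event $\{|\|\boldsymbol Z\|-\sqrt n|\le1\}$ is independent of $\boldsymbol U$ and has probability at least $c$. When both events occur,
$$\big|t\|\boldsymbol A_t\boldsymbol Z\|-x\big|\le Ci\,(|a_n|+\sqrt n).$$
As $|a_n|+\sqrt n\le2|x|$, this confines $\|\boldsymbol A_t\boldsymbol Z\|^2$ to an interval of length at most $Ci^2(|a_n|+\sqrt n)|x|$. Lemma 2.3 (iii) gives, with $C$ independent of $i$,
$$\mathbb P\big(|\zeta_t-1|\le i/\sqrt n\big)\le Ci^2(|a_n|+\sqrt n)\,|x|/w_n^2.$$
Split the expectation of (5.6) according to $i-1\le\sqrt n\,|\zeta_t-1|<i$. Since $\sum_ii^2e^{-c(i-1)^2}<\infty$, we obtain
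$$q_n(x;\mathcal P)\le C\,\frac{x^2+n|x|}{w_n^2}+Ce^{-cn}.\tag{5.15}$$
This tends to 0 if $x=o(w_n)$.

*Step 7 (a lower bound on $\mathcal P$).* In Cases B and C, we show that for every $b>0$,
$$\int_1^{bw_n}q_n(-y;\mathcal P)\,\mathrm dy\ge c\,w_n.\tag{5.16}$$
Let $t$ range over a compact interval $\mathcal P'\subset\mathcal P$ of positive length. There the two roots stay apart, so $|\psi_t(m)|\le C(\lambda_1\lambda_2)^{m/2}$ and $\|\boldsymbol A_t\|_{\rm HS}\le Cw_n$.

Split the indices into $r\ge2$ consecutive blocks of length at most $\lceil n/r\rceil$. Write $\boldsymbol A_t=\boldsymbol A'+\boldsymbol A''$, where $\boldsymbol A''$ consists of the diagonal blocks. With $C$ independent of $r$,
$$\|\boldsymbol A''\|_{\rm HS}^2\le Cn^2(\lambda_1\lambda_2)^{n/r}/r\le Cw_n^2/r.$$
Each block of columns of $\boldsymbol A'$ has rank at most 2, because $\psi_t(m)$ is a linear combination of $z_1^m$ and $z_2^m$ for $m\ge0$. So the orthogonal projection $\boldsymbol\Pi$ onto the row space of $\boldsymbol A'$ has rank at most $2r$, and
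$$\boldsymbol A_t\boldsymbol Z=\boldsymbol A_t\boldsymbol\Pi\boldsymbol Z+\boldsymbol A''(\boldsymbol I-\boldsymbol\Pi)\boldsymbol Z$$
is a sum of two independent vectors.

Put $\varepsilon:=b/(2L)$, and fix $r$ large. By Markov's inequality, the second vector has norm at most $\varepsilon w_n/2$ with probability at least $1/2$. The first has norm at most $Cw_n\|\boldsymbol\Pi\boldsymbol Z\|$, which is at most $\varepsilon w_n/2$ with probability at least $c$. Combining this with Lemma 2.3 (iii), we find $\varepsilon'>0$ such that
$$\mathbb P\big(\varepsilon'w_n\le\|\boldsymbol A_t\boldsymbol Z\|\le\varepsilon w_n,\ \|\boldsymbol Z\|\le2\sqrt n\big)\ge c,\qquad t\in\mathcal P'.$$
Since $\sqrt n=o(w_n)$, on this event $\|\boldsymbol Z\|\xi_t=t\|\boldsymbol A_t\boldsymbol Z\|+\|\boldsymbol Z\|\tau_t$ belongs to $[-bw_n,-1]$. Apply (5.1) to the indicator of that interval, and integrate over $\mathcal P'$. This gives (5.16).

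*Step 8 (from densities to tails).* By (5.5), (5.6) and (5.8), we have $q_n(x)\le Cn$ for $1\le|x|\le\lambda_1^n$. The last assertion of Lemma 2.1 then gives
$$q_n(\pm(x+u))\le Cn\,e^u,\qquad1\le x\le\lambda_1^n,\quad u\ge0.$$
For such $x$,
$$Q_n(\pm x)=\int_0^\infty q_n(\pm(x+u))\,\frac{\varphi(x+u)}{1-\Phi(x)}\,\mathrm du.$$
The weight is a probability density in $u$. Since $1-\Phi(x)\ge\varphi(x)/(2x)$, it is at most $2e^{-u^2/2}$ for $u\ge1$. Thus the range $u>\log n$ is negligible, uniformly in $x$. We conclude that, for $1\le x_n\le\lambda_1^n$,
$$\text{if }q_n(\pm y)\to\ell\text{ uniformly for }y\in[x_n,x_n+\log n],\text{ then }Q_n(\pm x_n)\to\ell.\tag{5.17}$$

Next, $1/(1-\Phi(x))\ge x/\varphi(x)=(1/\varphi)'(x)$. By Tonelli's theorem, for every $Y\ge1$,
$$\int_1^YQ_n(-x)\,\mathrm dx\ge\int_1^Yq_n(-y)\Big(1-\frac{\varphi(y)}{\varphi(1)}\Big)\mathrm dy\ge\int_1^Yq_n(-y)\,\mathrm dy-\frac1{\varphi(1)}.\tag{5.18}$$

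*Step 9 (conclusion).* We begin with Theorem 3.2. In part (i), relations (5.5), (5.8), (5.13) and (5.14) give $q_n(x_n)\to F(b)$. In part (ii), relations (5.5), (5.8) and (5.11) give $q_n(x_n)\to1+G(a)$. Both hypotheses are unaffected by changing $x_n$ by at most $\log n$, so (5.17) transfers these limits to $Q_n$.

In part (iii), we have $w_n=o(\Lambda_n)$, so $q_n(-y;[-\delta,\delta])\to1$ uniformly for $1\le y\le bw_n$. Adding (5.16) and using (5.18) proves the claim.

We turn to the positive assertions of Theorem 3.1. By (1.2), $Q_n\to1$ uniformly on $[-1,1]$. Each stated zone condition is unaffected by adding $\log n$ to $y_n$. By (5.17), it therefore suffices to show that $q_n(x_n)\to1$ for every sequence with $|x_n|\ge1$ in the zone in question.

Such a sequence is $o(\Lambda_n)$. In view of (5.5) and (5.8), we need only $q_n(x_n;\mathcal M)\to0$. Passing to subsequences, assume that $a_n\to a\in[-\infty,\infty]$.

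- If $a$ is finite, use (5.11). In Case A the zone condition ensures that $a>-a_*$.
- If $a=+\infty$, use (5.13) and (5.14).
- If $a=-\infty$, then Case A is excluded. Use (5.13) in Case D, and (5.13) with (5.15) in Cases B and C.

It remains to prove the negative assertions. For $b>0$, the substitution $y=be^{-z}/z$ gives
$$F(b)=\mathbb E\,\frac1{1+W(b/|N|)}<1,$$
where $W$ is the inverse of $z\mapsto ze^z$ on $(0,\infty)$. If $y_n\ge b\Lambda_n$ along a subsequence, then Theorem 3.2 (i) shows that $\Delta_n^+(y_n)\not\to0$.

For $b>0$ we also have
$$F(-b)=\sqrt{\frac2\pi}\;b\int_0^\infty\exp\Big(-\frac{b^2e^{2z}}{2z^2}\Big)\frac{e^z}{z^2}\,\mathrm dz.$$
The integral is a Laplace transform in $b^2$, so $F(-b)$ is real analytic in $b>0$. It tends to 0 as $b\to\infty$, because $e^z/z\ge e$. Hence there are arbitrarily small $b>0$ with $F(-b)\ne1$. Together with Theorem 3.2 (i), this proves necessity in Case D. In Cases B and C, necessity follows from Theorem 3.2 (iii).

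Finally, in Case A suppose that $\limsup y_n/\sqrt n>a_*$. By Theorem 3.2 (ii), $\limsup\Delta_n^-(y_n)\ge G(a)$ for all $a>a_*$ close enough to $a_*$. By Lemma 2.2, this upper limit is infinite. $\Box$

**Proof of Corollary 3.3.** Apply Theorems 3.1 and 3.2 and Lemma 2.2 with $\boldsymbol\vartheta=(\lambda,0)^\top$ and $j=1$. $\Box$

## Appendix A Length and direction of a Gaussian vector

The density $k_n$ vanishes on $(-\infty,0]$. The formula for the chi density and Stirling's formula give
$$k_n(s/\sqrt n)=n\,d_n\,s^{-1}e^{-nH(s)},\qquad H(s):=\log s+\tfrac12(s^{-2}-1),\quad s>0,$$
where $d_n\to\pi^{-1/2}$. The function $H$ is nonnegative, satisfies $H(s)\ge c(s-1)^2$ on $[3/4,5/4]$, and is bounded away from 0 outside each neighbourhood of 1. Splitting off the factor $e^{-2H(s)}=s^{-2}e^{1-s^{-2}}$, we obtain
$$(1+|y|)^2\big(k_n(y)+|k_n'(y)|\big)\le Cn^3,\qquad y\in\mathbb R,\tag{A.1}$$
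and, for each fixed $\varepsilon\in(0,1/4]$,
$$k_n(y)\le Cn\,e^{-cn(\sqrt n\,y-1)^2}\mathbf 1_{\{|\sqrt n\,y-1|\le\varepsilon\}}+\frac{Ce^{-cn}}{(1+|y|)^2}.\tag{A.2}$$

The vector $\boldsymbol U$ is uniform on the unit sphere and independent of $\|\boldsymbol Z\|$. For a unit vector $\boldsymbol b$ and $n\ge3$, the density of $\langle\boldsymbol b,\boldsymbol U\rangle$ on $(-1,1)$ is
$$\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\,(1-u^2)^{(n-3)/2}\le\sqrt n.\tag{A.3}$$

Lévy's concentration inequality [13, Theorem 5.1.4] states that $\mathbb P(|f(\boldsymbol U)-\mathbb Ef(\boldsymbol U)|>\varepsilon)\le2e^{-cn\varepsilon^2}$ for every 1-Lipschitz function $f$ on the sphere, with an absolute constant $c$. In particular, for every nonzero real $n\times n$ matrix $\boldsymbol M$,
$$\mathbb P\big(|\langle\boldsymbol M\boldsymbol U,\boldsymbol U\rangle-n^{-1}\operatorname{tr}\boldsymbol M|>\varepsilon\big)\le2\exp\big(-cn\varepsilon^2/\|\boldsymbol M\|^2\big).\tag{A.4}$$
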